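# Limits of the complete data approximation to the information matrix of finite mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** When $m$ observations share one unobserved subpopulation, the Fisher information matrix (FIM) of a finite mixture can be approximated by the block-diagonal complete data FIM. Raim et al. (Ann Inst Stat Math 69:333–364, 2017) proved that the error vanishes exponentially in $m$ for exponential families, and gave evidence that the convergence is more general. We determine how far it extends, for a fixed mixture of distinct regular subpopulations with finite, nonsingular information. The error vanishes if and only if a tail condition on a single observation holds. It is always $o(m)$, and no better bound is possible, even for location mixtures of a symmetric, analytic, strongly log-concave density. We also find the best exponential rate at which the error can be bounded. This rate is a truncated Chernoff information. For Weibull mixtures with unknown thresholds it can be an arbitrarily small fraction of the misclassification exponent.

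**Keywords** Fisher information · Missing information · Clustered sampling · Chernoff information · Lower bound

## 1 Introduction

We study the error made by replacing the Fisher information matrix (FIM) of a finite mixture with the FIM that would apply if the subpopulation label were observed. This approximation was used by Blischke (1964) for binomial mixtures, and by Morel and Nagaraj (1993) and Raim et al. (2014) for multinomial mixtures.

Raim et al. (2017) extended it to exponential families under clustered sampling, in which $m$ observations share one label. They showed that the error decays exponentially in $m$ and that the inverse matrices also become close. They bounded the optimal misclassification probability by the same method. After observing convergence numerically in a Weibull mixture, they raised the question of further generalization.

One might expect convergence whenever the subpopulations are distinct and have finite information, since the label can then be recovered with exponentially small error probability. We show that this is false, and find the exact boundary. For a fixed mixture satisfying the regularity condition (R) of Sect. 2, the results are as follows.

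1. The error tends to zero if and only if an explicit tail condition on one observation holds (Theorem 1).
2. The error is always $o(m)$, and the error in the inverse is always $o(1/m)$ (Theorem 3). Neither bound can be improved, even for analytic, strongly log-concave location families arbitrarily close to the normal in total variation (Theorem 4).
3. The exponential rate of the error, taken as an upper limit, is given by Chernoff's formula with a restricted range of maximization (Theorem 5). If the scores have $q>2$ moments, this rate is at least $1-2/q$ times the misclassification exponent, and that constant is optimal (Corollary 2).

The mechanism is that a single observation can favor a wrong subpopulation strongly enough to outweigh the other $m-1$. Such an observation is exponentially rare, but its share of the Fisher information need not be exponentially small.

The closest results we know of are positive ones under additional assumptions. Ma et al. (2000) and Ma and Xu (2005) bound the local rate of the EM algorithm in terms of the overlap between components. Cortés Oyarce and Petrache (2026) show that the missing information of a Gaussian mixture is exponentially small in the squared separation. Nguyen and Ho (2026) obtain a large cluster limit for the information in Gaussian admixtures. In the opposite direction to our examples, Kagan and Shepp (2005) give a mixture whose label cannot be recovered although no Fisher information is lost; see also Pollard (2013). Our tools are classical: exponential tilting, the Paley–Zygmund argument, and the "single big jump" idea from the theory of heavy tails (Foss et al. 2011).

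Section 2 sets up the problem. Section 3 gives the convergence criterion and the lower bound, and Sect. 4 compares the error with the misclassification probability. Examples and conclusions follow in Sects. 5 and 6. The log-concave construction is in the Appendix.

## 2 Problem formulation

Let $P(Z=i)=\pi_i>0$ for $i=1,\dots,s$, where $s\ge2$. Given $Z=i$, the entries of $\mathbf X=(X_1,\dots,X_m)$ are independent with law $P_i$ and density $f_i=f_i(\cdot\mid\phi_i)$. Each $\phi_i$ lies in an open subset of a Euclidean space, and the parametric family may depend on $i$. The parameter $\theta=(\phi_1,\dots,\phi_s,\pi_1,\dots,\pi_{s-1})$ is fixed as $m\to\infty$. We assume the following throughout.

**(R)** The laws $P_1,\dots,P_s$ are distinct. For almost every $x$, the map $\phi\mapsto f_i(x\mid\phi)$ is differentiable at $\phi_i$. Under $P_i$, the score $u_i=\partial\log f_i/\partial\phi_i$ has mean zero and a finite, nonsingular covariance matrix $F_i$.

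Where $f_i=0$ its derivative also vanishes, and we set $u_i=0$. Define
$$S_i=\sum_{k=1}^m u_i(X_k),\qquad Q_i=P(Z=i\mid\mathbf X).$$
The complete data score is $U=(1_{\{Z=1\}}S_1,\dots,1_{\{Z=s\}}S_s,b_Z)$, where $b_i=\mathbf e_i/\pi_i$ for $i<s$ and $b_s=-\mathbf 1/\pi_s$. Its covariance is the approximate FIM
$$\widetilde{\mathcal I}_m=\mathrm{Blockdiag}(m\pi_1F_1,\dots,m\pi_sF_s,F_\pi),\qquad F_\pi=\mathrm{Var}(b_Z).$$
Differentiating the mixture density shows that the score of $\mathbf X$ is $E(U\mid\mathbf X)$. Its covariance is the true FIM $\mathcal I_m$. The error is therefore the missing information of Orchard and Woodbury (1972),
$$D_m=\widetilde{\mathcal I}_m-\mathcal I_m=E\{\mathrm{Var}(U\mid\mathbf X)\}\succeq0 .$$
Denote its blocks by $D_{ij}$, $D_{i\pi}$ and $D_{\pi\pi}$. With $E_i$ denoting expectation given $Z=i$,
$$D_{ii}=\pi_iE_i[(1-Q_i)S_iS_i^{\mathrm T}],\qquad D_{ij}=-E[Q_iQ_jS_iS_j^{\mathrm T}]\quad(i\ne j).\tag{1}$$

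For an ordered pair $i\neq j$, let $L_{ij}=f_j/f_i$ and $\ell_{ij}=\log L_{ij}$. Let $K_{ij}=-E_i\ell_{ij}\in(0,\infty]$ be the Kullback–Leibler divergence. For $0\le\alpha\le1$ and real $t$, put
$$\rho_{ij}(\alpha)=E_i[L_{ij}^\alpha;\,L_{ij}>0],\qquad c_{ij}(\alpha)=-\log\rho_{ij}(\alpha),$$
$$G_{ij}(t)=E_i\big[|u_i|^2;\ \ell_{ij}>t\big].$$
Thus $G_{ij}(t)$ is the information about $\phi_i$ carried by observations that favor subpopulation $j$ by a factor exceeding $e^t$.

If $P_i$ and $P_j$ are mutually singular, then $c_{ij}=\infty$ and $G_{ij}=0$. Otherwise $c_{ij}$ is continuous and concave on $[0,1]$, and smooth and positive on $(0,1)$. If $K_{ij}<\infty$, monotone convergence gives $c_{ij}(\alpha)/\alpha\to K_{ij}$ as $\alpha\downarrow0$.

We write $\|\cdot\|$ for the spectral norm, $\asymp$ for equality up to positive factors bounded away from $0$ and $\infty$ uniformly in $m$, and $f_0$ for the standard normal density.

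## 3 Convergence of approximate information matrix

We first reduce the problem to pairs of subpopulations. Let $\Lambda_m^{ij}=\sum_{k=1}^m\ell_{ij}(X_k)$ and $W_m^{ij}=\min\{1,\exp\Lambda_m^{ij}\}$, and define
$$p_{ij}(m)=E_iW_m^{ij},\qquad H_{ij}(m)=E_i[|S_i|^2W_m^{ij}],\qquad g_{ij}(m)=E_i[|u_i(X_1)|^2W_m^{ij}].$$
Let $p_m^*=E[1-\max_iQ_i]$ be the optimal misclassification probability.

**Lemma 1** *We have $\operatorname{tr}D_{ii}\asymp\sum_{j\ne i}H_{ij}(m)$ and $\operatorname{tr}D_{\pi\pi}\asymp p_m^*\asymp\sum_{i\ne j}p_{ij}(m)$. Consequently*
$$\|D_m\|\asymp\sum_{i\ne j}\{H_{ij}(m)+p_{ij}(m)\}.$$

*Proof* Given $Z=i$, we have $1-Q_i=R/(\pi_i+R)$ with $R=\sum_{j\ne i}\pi_j\exp\Lambda_m^{ij}$. Hence
$$\max_{j\ne i}\pi_jW_m^{ij}\le1-Q_i\le\pi_i^{-1}\sum_{j\ne i}W_m^{ij}.\tag{2}$$
With (1), this gives the first assertion. Since the $b_i$ are distinct,
$$\operatorname{tr}D_{\pi\pi}=\sum_{i<j}|b_i-b_j|^2E[Q_iQ_j]\asymp\sum_iE[Q_i(1-Q_i)]=\sum_i\pi_iE_i[1-Q_i].$$
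The second assertion follows from (2) and
$$1-\max_iQ_i\le\sum_iQ_i(1-Q_i)\le2(1-\max_iQ_i).$$
Finally, $\|D_m\|\asymp\operatorname{tr}D_m$ because $D_m\succeq0$. □

When a pair $(i,j)$ is fixed, we drop its indices and take expectations under $P_i$. Let $h_n(y)=E\min\{1,e^{y+\Lambda_n}\}$.

**Lemma 2** *For $0<\alpha<1$, $n\ge1$ and $m\ge3$:*

(a) $h_n(y)\le e^{\alpha y-nc(\alpha)}$. *In particular, $p(m)\le e^{-mc(\alpha)}$.*

(b) $g(n+1)=E[|u|^2h_n(\ell)]\ge G(t)h_n(t)$ *for every $t$.*

(c) *We have*
$$|H(m)-mg(m)|\le\sum_{k\ne l}E\big[|u(X_k)|\,|u(X_l)|\,W_m\big]\le m^2\{E|u|L^\alpha\}^2\rho(\alpha)^{m-2}.$$
*For $\alpha=1/2$ the right side is exponentially small in $m$.*

*Proof* Parts (a) and (c) follow from $\min(1,z)\le z^\alpha$ and independence, after expanding $|S|^2$ in (c). The last statement holds because $\{E|u|L^{1/2}\}^2\le E|u|^2\,EL\le\operatorname{tr}F$. For (b), condition on $X_1$ and use that $h_n$ is nondecreasing. □

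**Theorem 1** *Under (R), $D_m\to0$ if and only if, for every ordered pair $i\ne j$,*
$$\frac{G_{ij}(t)}{c_{ij}(1/t)}\to0\quad\text{as }t\to\infty.\tag{3}$$
*For a pair with $K_{ij}<\infty$, condition (3) is equivalent to $tG_{ij}(t)\to0$.*

*Proof* By Lemmas 1 and 2, $D_m\to0$ if and only if $mg(m)\to0$ for every pair. Fix a pair.

If $\rho(0)<1$, then $g(m)\le\rho(0)^{m-1}\operatorname{tr}F$. Condition (3) also holds, because $G(t)\to0$ and $c(0)>0$. We may therefore assume $c(0)=0$.

*Necessity.* For large $t$, put $n=\lfloor1/\{2c(1/t)\}\rfloor$ and $Y=e^{\Lambda_n/t}$. Then $EY=e^{-nc(1/t)}\ge e^{-1/2}$ and $EY^2=e^{-nc(2/t)}\le1$. By the Cauchy–Schwarz inequality,
$$e^{-1/2}\le e^{-1}+E[Y;\,Y\ge e^{-1}]\le e^{-1}+P(\Lambda_n\ge-t)^{1/2}.$$
Thus $h_n(t)\ge P(\Lambda_n\ge-t)>1/20$, and Lemma 2(b) gives
$$(n+1)g(n+1)\ge\frac{G(t)}{40\,c(1/t)}.$$
Since $n\to\infty$ with $t$, the relation $mg(m)\to0$ implies (3).

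*Sufficiency.* Choose $\alpha_0\in(0,1)$ such that $c$ is strictly increasing on $[0,\alpha_0]$. Put $t_0=1/\alpha_0$ and
$$\mu(v)=E\big[|u|^2;\ \ell>t_0,\ c(1/\ell)<v\big].$$
For $t>t_0$ we have $\mu(c(1/t))=G(t)$, so (3) says that $\mu(v)=o(v)$ as $v\downarrow0$. As $\mu$ is bounded, $\mu(v)/v$ is bounded on $(0,\infty)$.

Apply Lemma 2(a) with $\alpha=\alpha_0$ when $\ell\le t_0$, and with $\alpha=1/\ell$ otherwise. This gives
$$\begin{aligned}ng(n+1)&\le ne^{1-nc(\alpha_0)}\operatorname{tr}F+en\,E\big[|u|^2e^{-nc(1/\ell)};\,\ell>t_0\big]\\&=o(1)+e\int_0^\infty n\mu(z/n)\,e^{-z}\,dz .\end{aligned}$$
The integral tends to zero by dominated convergence. The last statement of the theorem follows from $c(1/t)\sim K/t$. □

The criterion identifies the subpopulations that can safely be mixed with any others.

**Corollary 1** *If every subpopulation satisfies*
$$(\log t)\,E_i\big[|u_i|^2;\ |u_i|>t\big]\to0\quad\text{as }t\to\infty,\tag{4}$$
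*then $D_m\to0$. Conversely, any regular subpopulation violating (4) belongs to a two-component mixture satisfying (R) for which $D_m\not\to0$.*

*Proof* Markov's inequality gives $P(\ell>t)\le e^{-t}$. Under (4), therefore,
$$G(t)\le E[|u|^2;\,|u|>e^{t/4}]+e^{-t/2}=o(1/t).$$
Concavity gives $c(1/t)\ge2c(1/2)/t$ for $t\ge2$, so (3) holds.

If $f_1$ violates (4), let $f_2=(1+|u_1|)f_1/B$ with $B=1+E_1|u_1|$. Embed $f_2$ in an exponential family with a bounded nonconstant sufficient statistic. Then $K_{12}\le\log B$ and $G_{12}(t)=E_1[|u_1|^2;\,|u_1|>Be^t-1]$, so $tG_{12}(t)\not\to0$. □

When the divergences are finite, the error can be located precisely. Define
$$N_i(x)=\max_{j\ne i}\frac{\ell_{ij}(x)}{K_{ij}},\qquad J_i(t)=E_i[u_iu_i^{\mathrm T};\ N_i>t].$$
Roughly, $N_i(x)$ is the number of typical observations needed to overturn the misleading evidence in $x$.

**Theorem 2** *Assume (R) and that all $K_{ij}$ are finite. For each $\varepsilon\in(0,1)$ there is a $\zeta>0$ such that, for all large $m$ and every $i$,*
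$$(1-\varepsilon)J_i\{(1+\varepsilon)m\}-e^{-\zeta m}I\ \preceq\ \frac{D_{ii}}{m\pi_i}\ \preceq\ J_i\{(1-\varepsilon)m\}+e^{-\zeta m}I .$$
*Every other block of $D_m$ has norm at most $e^{-\zeta m}$.*

*Proof* Let $q_m(x)=E_i[1-Q_i\mid X_1=x]$. By (1), (2) and Lemma 2(c), the matrix $D_{ii}/(m\pi_i)$ differs from $E_i[u_iu_i^{\mathrm T}q_m]$ by an exponentially small amount.

Choose $\alpha\in(0,1)$ so small that $c_{ij}(\alpha)>\alpha(1-\varepsilon)K_{ij}$ for all $j\ne i$. If $N_i(x)\le(1-\varepsilon)m$, then (2) and Lemma 2(a) give
$$q_m(x)\le\pi_i^{-1}\sum_{j\ne i}\exp\{\alpha(1-\varepsilon)mK_{ij}-(m-1)c_{ij}(\alpha)\}.$$
This is exponentially small. Using $q_m\le1$ elsewhere proves the upper bound.

If $X_1=x$ and $N_i(x)>(1+\varepsilon)m$, then for some $j$,
$$\Lambda_m^{ij}>(1+\varepsilon)mK_{ij}+\sum_{k=2}^m\ell_{ij}(X_k).$$
For each $j$ the right side is free of $x$ and tends to infinity by the law of large numbers. Since $Q_i\le(\pi_i/\pi_j)\exp(-\Lambda_m^{ij})$, we get $q_m(x)\to1$ uniformly over such $x$. This proves the lower bound.

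For $i\ne j$, use $Q_iQ_j\le(Q_iQ_j)^{1/2}$ in (1) and expand the two sums. Applying the Cauchy–Schwarz inequality in the one or two coordinates that carry a score gives
$$\|D_{ij}\|\le m^2(\operatorname{tr}F_i\operatorname{tr}F_j)^{1/2}\rho_{ij}(1/2)^{m-2}.$$
The block $D_{\pi\pi}$ is exponentially small by Lemmas 1 and 2. So is $D_{i\pi}$, since $\|D_{i\pi}\|^2\le\|D_{ii}\|\,\|D_{\pi\pi}\|$ and $\|D_{ii}\|=O(m)$. □

Some conclusions hold without any tail condition. Let $R_m=\widetilde{\mathcal I}_m^{-1/2}D_m\widetilde{\mathcal I}_m^{-1/2}$. Its eigenvalues are the fractions of missing information, which govern the local rate of the EM algorithm (Dempster et al. 1977).

**Theorem 3** *Under (R), $\mathcal I_m$ is nonsingular for large $m$, and*
$$\|D_m\|=o(m),\qquad\|R_m\|=o(1),\qquad\|\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}\|=o(1/m).$$

*Proof* Lemma 2(a, b) and dominated convergence give $g_{ij}(m)\to0$. Hence $D_{ii}=o(m)$, while $D_{\pi\pi}$ is exponentially small. Taking traces proves the first two assertions.

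Once $\|R_m\|\le1/2$, we have $R_m\preceq(I-R_m)^{-1}-I\preceq2R_m$. Equivalently,
$$\widetilde{\mathcal I}_m^{-1}D_m\widetilde{\mathcal I}_m^{-1}\preceq\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}\preceq2\,\widetilde{\mathcal I}_m^{-1}D_m\widetilde{\mathcal I}_m^{-1}.\tag{5}$$
The trace of the right side is $O(m^{-2}\sum_i\operatorname{tr}D_{ii}+\operatorname{tr}D_{\pi\pi})=o(1/m)$. □

All three rates are optimal, and a single location family shows this at every parameter value. The proof is in the Appendix.

**Theorem 4** *Let $r_m>0$ tend to zero, and let $\varepsilon>0$. There is a density $f=e^{-V}$ on $\mathbb R$ with the following properties.*

(a) *$V$ is even and real analytic, $V''\ge1$, $\int|f-f_0|\le\varepsilon$, and the Fisher information for location is at most $1+\varepsilon$.*

(b) *Every mixture of $s\ge2$ densities $f(\cdot-\phi_i)$, with distinct locations and positive proportions, satisfies (R). For each $i=1,\dots,s$,*
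$$\frac{D_{ii}}{mr_m}\to\infty,\qquad\frac{(R_m)_{ii}}{r_m}\to\infty,\qquad\frac{(\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1})_{ii}}{r_m/m}\to\infty.$$

For instance, the error can grow faster than $m/\log\log m$, although $p_m^*$ decays exponentially.

## 4 Relationship to classification problem

Let $C_{ij}=\max_{0\le\alpha\le1}c_{ij}(\alpha)$ and $C=\min_{i\ne j}C_{ij}$. The quantity $p_{ij}(m)$ is the integral of the minimum of two product densities. The theorem of Chernoff (1952) states that $m^{-1}\log p_{ij}(m)\to-C_{ij}$; see Nussbaum and Szkoła (2009) for arbitrary pairs of laws. By Lemma 1,
$$m^{-1}\log p_m^*\to-C.$$

The exponent of $D_m$ is obtained by restricting the range of $\alpha$. With $\log0=-\infty$, define
$$a_{ij}=\min\Big\{1,\ \liminf_{t\to\infty}\frac{-\log G_{ij}(t)}t\Big\},\qquad M_{ij}=\max_{0\le\alpha\le a_{ij}}c_{ij}(\alpha),\qquad M=\min_{i\ne j}M_{ij}.$$

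**Theorem 5** *Under (R),*
$$\limsup_{m\to\infty}m^{-1}\log\|D_m\|=-M.$$
*The upper limit is a limit if $t^{-1}\log G_{ij}(t)$ converges for each pair with $a_{ij}<1$. The same statements hold for $\|R_m\|$ and $\|\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}\|$.*

*Proof* By (5) and the definition of $R_m$, the three norms differ by at most polynomial factors. We therefore treat $D_m$. Mutually singular pairs contribute nothing in Lemma 1 and can be ignored.

*Upper bound.* Fix a pair. If $\alpha=0$ or $0<\alpha<a$, then $E[|u|^2L^\alpha]<\infty$, by (R) or by integrating the tail $G$. For these $\alpha$,
$$H(m)\le m^2g(m)\le m^2E[|u|^2L^\alpha]\,\rho(\alpha)^{m-1}.$$
Continuity of $c$ gives $\limsup m^{-1}\log H(m)\le-M_{ij}$. Also $p(m)\le e^{-mC_{ij}}\le e^{-mM_{ij}}$. Now apply Lemma 1.

*Lower bound.* Take a pair with $M_{ij}=M$. If $M_{ij}=C_{ij}$, the term $p_{ij}(m)$ in Lemma 1 gives the bound along the whole sequence.

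Otherwise $a<1$, and the maximum of $c$ is attained only to the right of $a$. By concavity there is an $\alpha_1\in(a,(1+a)/2)$ with $c'>0$ on $(0,\alpha_1]$. In particular, $M=c(a)$.

We first control the cross terms. Put $\gamma=\max(0,2\alpha_1-1)$, so that $\gamma=0$ or $\gamma<a$. Then
$$\{E|u|L^{\alpha_1}\}^2\le E[|u|^2L^\gamma]\,\rho(2\alpha_1-\gamma)<\infty.$$
Hence the cross terms in Lemma 2(c) are
$$O(m^2e^{-mc(\alpha_1)}).\tag{6}$$

Now fix $\alpha\in(a,\alpha_1)$ and put $d=c'(\alpha)>0$. Under the tilted law $dP^\alpha=L^\alpha dP/\rho(\alpha)$, the variable $\ell$ has mean $-d$ and a finite variance $\tau^2$. With $Y=\Lambda_n+nd$, Jensen's inequality gives
$$\begin{aligned}h_n(nd)&=e^{\alpha nd-nc(\alpha)}E^\alpha\min\{e^{-\alpha Y},e^{(1-\alpha)Y}\}\\&\ge e^{\alpha nd-nc(\alpha)}E^\alpha e^{-|Y|}\ \ge\ e^{\alpha nd-nc(\alpha)-\tau\sqrt n}.\end{aligned}$$
Because $\alpha>a$, there are arbitrarily large $t$ with $G(t)\ge e^{-\alpha t}$. For $n=\lfloor t/d\rfloor$ we then have $G(nd)\ge G(t)\ge e^{-\alpha(n+1)d}$. Lemma 2(b) yields
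$$g(n+1)\ge\exp\{-nc(\alpha)-\alpha d-\tau\sqrt n\}.\tag{7}$$
This holds for infinitely many $n$. It holds for all large $n$ if $t^{-1}\log G(t)$ converges.

Since $c(\alpha)<c(\alpha_1)$, the terms (6) are negligible compared with (7). Hence $H(m)\ge e^{-mc(\alpha)-o(m)}$ along these $m=n+1$. Apply Lemma 1 and let $\alpha\downarrow a$. □

**Corollary 2** *Assume (R) and that $E_i|u_i|^q<\infty$ for all $i$, where $q>2$. Then*
$$(1-2/q)\,C\le M\le C.$$
*For each $q$, the constant $1-2/q$ cannot be increased. If the scores have moments of all orders, then $m^{-1}\log\|D_m\|\to-C$.*

*Proof* Hölder's inequality and $P(\ell>t)\le e^{-t}$ give $a_{ij}\ge1-2/q$. If $\alpha^*$ maximizes $c_{ij}$, concavity gives
$$M_{ij}\ge c_{ij}(a_{ij}\alpha^*)\ge a_{ij}C_{ij}.\tag{8}$$
This proves the inequalities. For the last statement, let $q\to\infty$ and note that $\|D_m\|$ is at least a constant multiple of $p_m^*$. Optimality of the constant is shown in Example 4. □

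## 5 Examples

*Example 1* (Weibull mixture with unknown shapes) Consider the model of Raim et al. (2017, Example 7). The score for the shape $\beta$ is $\beta^{-1}\{1+(1-Y)\log Y\}$, where $Y$ is standard exponential. It has moments of all orders. Corollary 2 therefore proves the convergence observed numerically there, and shows that its exponent is $C$. The same conclusion holds for regular exponential families.

*Example 2* (A perturbed normal family) For $0<\varepsilon<1$ and $\gamma>0$, let
$$w(x)=\gamma(1+x^2)^{-(1+\gamma)/2},\qquad\omega(x)=\int_0^x(w/f_0)^{1/2},\qquad f=f_0\,(1+\varepsilon\sin\omega).$$
Since $\omega$ is odd, $f$ is a density. It is real analytic and lies between $(1-\varepsilon)f_0$ and $(1+\varepsilon)f_0$ everywhere. Its location score $u=-f'/f$ satisfies
$$u^2f=x^2f-2\varepsilon x(wf_0)^{1/2}\cos\omega+w\,\chi(\omega),\qquad\chi(z)=\frac{\varepsilon^2\cos^2z}{1+\varepsilon\sin z}.$$
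This is integrable, so (R) holds for mixtures with distinct locations.

The mean of $\chi$ over a period is $\bar\chi=1-\sqrt{1-\varepsilon^2}$, and $\chi-\bar\chi$ has a bounded primitive. Moreover $w=(wf_0)^{1/2}\omega'$, and $wf_0$ decreases on $(0,\infty)$. Integration by parts gives
$$\int_y^\infty w\{\chi(\omega)-\bar\chi\}=O\big(\{w(y)f_0(y)\}^{1/2}\big).$$
Hence $\int_y^\infty u^2f\sim\bar\chi y^{-\gamma}$ as $y\to\infty$, and likewise for the left tail.

Take $s=2$ and $\delta=|\phi_1-\phi_2|>0$. Then $\ell_{ij}(x)=\pm\delta(x-\phi_i)+O(1)$ uniformly in $x$. So $K_{ij}<\infty$ and $J_i(t)\sim\bar\chi\{\delta/(K_{ij}t)\}^\gamma$. Theorem 2 gives
$$m^{\gamma-1}D_m\to\bar\chi\ \mathrm{Diag}\big\{\pi_1(\delta/K_{12})^\gamma,\ \pi_2(\delta/K_{21})^\gamma,\ 0\big\}.$$
The error diverges for $\gamma<1$, has a nonzero limit for $\gamma=1$, and vanishes polynomially for $\gamma>1$. Every power of $m$ below the first occurs, however far apart the subpopulations are.

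*Example 3* (Weibull mixture with unknown thresholds) Let
$$f(x\mid\phi)=\beta(x-\phi)^{\beta-1}e^{-(x-\phi)^\beta},\qquad x>\phi,$$
with known $\beta>2$. This is the range in which the information is finite and maximum likelihood behaves regularly (Smith 1985). Take $s=2$, $\phi_1=0$ and $\phi_2=-\delta<0$. For $x>0$,
$$u_1(x)=\beta x^{\beta-1}-\frac{\beta-1}x,\qquad L_{12}(x)=(1+\delta/x)^{\beta-1}e^{x^\beta-(x+\delta)^\beta}.$$
The ratio $L_{12}$ is decreasing. Thus $\{\ell_{12}>t\}=(0,x_t)$, where $x_t\sim\delta\exp\{-(t+\delta^\beta)/(\beta-1)\}$. Since $u_1^2f_1\sim\beta(\beta-1)^2x^{\beta-3}$ near zero,
$$G_{12}(t)\sim Be^{-at},\qquad a=\frac{\beta-2}{\beta-1},\qquad B=\frac{\beta(\beta-1)^2}{\beta-2}\,\delta^{\beta-2}e^{-a\delta^\beta}.$$
For the reverse pair, $G_{21}(t)\le e^{-t}E_1u_2^2$ with $E_1u_2^2<\infty$, so $a_{21}=1$. By Theorem 5, $m^{-1}\log\|D_m\|\to-M$, where $M=\max_{[0,a]}c_{12}$.

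We have $C\ge c_{12}(1)=\delta^\beta$, and $c_{12}(\alpha)\le\alpha K_{12}$ by Jensen's inequality. Minkowski's inequality gives $K_{12}\le E_1(X+\delta)^\beta-1\le(1+\delta)^\beta-1$. Together with (8),
$$a\le\frac MC\le a\,\frac{(1+\delta)^\beta-1}{\delta^\beta}.$$
For every $\beta>2$, therefore, $M/C\to a<1$ as $\delta\to\infty$. For every $\delta$, $M/C\to0$ as $\beta\downarrow2$. At $\beta=2.1$ and $\delta=1$ we have $M<0.3\,C$.

Whenever $M<C$, the error has the exact asymptotic form
$$\|D_m\|\sim D_{11}\sim B\,\Gamma(1+a)\Gamma(1-a)\,\pi_1^{1-a}\pi_2^{a}\;m\,e^{-(m-1)M}.\tag{9}$$
To prove this, we argue as in Breiman (1965). Let $\xi$ be an independent standard logistic variable and put $\lambda=\log(\pi_2/\pi_1)$. Then $1-Q_1=P(\xi<\Lambda_m+\lambda\mid\mathbf X)$. The function $\bar G(t)=e^{at}G_{12}(t)$ is bounded on $\mathbb R$ and tends to $B$ as $t\to\infty$. Conditioning and tilting give
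$$\begin{aligned}E_1[u_1(X_1)^2(1-Q_1)]&=E_1G_{12}(\xi-\lambda-\Lambda_{m-1})\\&=e^{a\lambda-(m-1)c_{12}(a)}E^a\big[e^{-a\xi}\bar G(\xi-\lambda-\Lambda_{m-1})\big].\end{aligned}$$
As in the proof of Theorem 5, $c_{12}(a)=M$ and $c_{12}'(a)>0$. Hence $\Lambda_{m-1}\to-\infty$ under $P^a$, and the last expectation tends to $B\,Ee^{-a\xi}=B\,\Gamma(1+a)\Gamma(1-a)$. The cross terms in $D_{11}$ are negligible by (2) and (6). The other diagonal entries are at most $e^{-mC+o(m)}$, which proves (9).

*Example 4* (Optimality of the moment bound) Fix $q'>q>2$. On $x>0$, let $u_1(x)=e^{x/q'}-q'/(q'-1)$ and
$$f_1(x\mid\phi)\propto e^{-x}\{1+\tanh(\phi u_1(x))\}.$$
At $\phi_1=0$ the density is $e^{-x}$ and the score is $u_1$, which has a finite $q$th moment. Let $f_2$ be exponential with unknown rate, evaluated at $\lambda\in(0,1)$. Then $\ell_{12}(x)=(1-\lambda)x+\log\lambda$, so
$$a_{12}=\min\Big\{1,\frac{1-2/q'}{1-\lambda}\Big\},\qquad c_{12}(\alpha)=\alpha\log(1/\lambda)+\log(1-\alpha+\alpha\lambda).$$
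Thus $M\le a_{12}\log(1/\lambda)$, while $C\sim\log(1/\lambda)$ as $\lambda\downarrow0$. It follows that $\limsup_{\lambda\downarrow0}M/C\le1-2/q'$. Letting $q'\downarrow q$ completes the proof of Corollary 2.

## 6 Conclusions

For regular finite mixtures under clustered sampling, the convergence proved by Raim et al. (2017) extends exactly to the mixtures satisfying (3). The relative error and the error in the inverse always vanish. However, analyticity, symmetry and strong log-concavity together give no improvement on the general rates of Theorem 3. The error has the same exponent as the misclassification probability when the scores have all moments, and the two exponents already differ for Weibull threshold mixtures. Accurate classification therefore does not by itself certify an accurate information approximation.

Our results concern a fixed parameter, finitely many subpopulations and conditionally independent observations. They do not address continuous mixing or bounds that are uniform as subpopulations merge.

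## 7 Appendix: additional results

*Proof (Theorem 4)* We multiply the normal density by a sequence of increasingly steep logistic cutoffs. An observation at one cutoff will outweigh a whole cluster lying inside the previous cutoff.

*Construction.* Enlarging $r_m$ if necessary, assume $r_m\ge1/m$. Choose positive integers $m_1<m_2<\cdots$ such that $r_m\le8^{-n}$ for all $m>m_n$. Fix $0<\eta\le1/8$, and put $\eta_n=\eta2^{-n}$ and $\sigma(z)=1/(1+e^{-z})$. Starting from $\psi_0=f_0$ and $x_0=0$, define
$$w_n=\frac{\eta_n^2}{\psi_{n-1}(x_n)},\qquad B_n=x_n+1+\sum_{k<n}w_k,$$
$$\psi_n(x)=\psi_{n-1}(x)\,\sigma\{w_n(x_n-x)\}\,\sigma\{w_n(x_n+x)\}.$$
Here $x_n\ge x_{n-1}+n+1$ is chosen so large that
$$m_n\int_{|x|>x_n-n-1}f_0\le\eta,\qquad w_n\ge4m_nB_n,\qquad w_ne^{-w_n}\le\eta_n.\tag{10}$$
This is possible because $w_n\ge\eta_n^2/f_0(x_n)$ grows faster than linearly in $x_n$. Let $\psi=\lim\psi_n$, $\kappa=\int\psi$ and $f=\psi/\kappa=e^{-V}$.

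*Part (a).* Up to an additive constant,
$$V(x)=\frac{x^2}2+\sum_{k\ge1}\big\{\log(1+e^{w_k(x-x_k)})+\log(1+e^{-w_k(x+x_k)})\big\}.$$
Each summand is even, convex and real analytic. On the complex strip $|\operatorname{Re}x|<x_n-1$, a summand with $k\ge n$ is holomorphic with modulus at most $4\eta_k$. Hence $V$ is even and real analytic, it may be differentiated termwise, and $V''\ge1$.

For real $x$, the bound $\log(1+z)\le z$ gives
$$\psi(x)\ge e^{-2\eta}\psi_{n-1}(x)\qquad\text{when }|x|\le x_n-1.\tag{11}$$
Taking $n=1$ and using (10), we get $1\ge\kappa\ge e^{-2\eta}(1-\eta)\ge1/2$. Therefore $\psi\le f\le2f_0$ and $\int|f-f_0|\le2(1-\kappa)$.

The location score is the odd increasing function
$$u(x)=V'(x)=x+\sum_k\{v_k(x)-v_k(-x)\},\qquad v_k(x)=w_k\sigma\{w_k(x-x_k)\}.$$
On $[0,x_n+1]$, the slope of $-\log\psi_{n-1}$ lies in $[0,B_n]\subset[0,w_n]$. By log-concavity,
$$\psi_{n-1}(x_n+z/w_n)\le\psi_{n-1}(x_n)\max(1,e^{-z})\quad\text{for all real }z.$$
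Since $\psi(x)\le\psi_{n-1}(x)\sigma\{w_n(x_n-x)\}$, it follows that
$$\int v_n^2\psi\le w_n\psi_{n-1}(x_n)\int\sigma(z)^2\sigma(-z)\max(1,e^{-z})\,dz\le2\eta_n^2.$$
Minkowski's inequality now gives $F=\int u^2f\le(1+2\sqrt2\,\eta)^2/\kappa$. Part (a) follows by taking $\eta$ small. The score has mean zero by symmetry, so (R) holds.

*Information at a cutoff.* All terms of $u(x)$ are nonnegative for $x\ge0$. Hence, by (10),
$$u(x_n)\ge w_n\{\tfrac12-\sigma(-2w_nx_n)\}\ge w_n/4,\qquad|u(x)|\le B_n\ \text{ for }|x|\le x_n-1.\tag{12}$$
Let $A_n=[x_n,x_n+1/w_n]$. On this interval, (11) with index $n+1$ and the slope bound above give
$$f\ge e^{-2\eta}\psi_n\ge\tfrac12e^{-2\eta}e^{-1}\sigma(-1)\,\psi_{n-1}(x_n)\ge\psi_{n-1}(x_n)/32.$$
Consequently
$$\int_{A_n}u^2f\ge\frac1{w_n}\cdot\frac{w_n^2}{16}\cdot\frac{\psi_{n-1}(x_n)}{32}=\frac{\eta_n^2}{512}.\tag{13}$$

*Part (b).* Fix $i$ and any $j\ne i$. After a translation and possibly a reflection, $\phi_i=0$ and $\phi_j=\delta>0$. Then $\ell(x)=\int_{x-\delta}^xu$. Let $n\ge\max(\delta,2)$ and $m_{n-1}<m\le m_n$.

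If $x\in A_{n+1}$, then $x-\delta\ge x_n$, so (10) and (12) give $\ell(x)\ge\delta m_nB_n$. If $|x|\le x_n-n-1$, then (12) gives $\ell(x)\ge-\delta B_n$.

By (10) and $f\le2f_0$, all of $X_2,\dots,X_m$ lie in the latter interval with probability at least $1-2\eta\ge1/2$. On that event, $X_1\in A_{n+1}$ implies $\Lambda_m\ge0$, so $W_m=1$. Independence and (13) yield
$$\frac{g_{ij}(m)}{r_m}\ge\frac{\eta_{n+1}^2}{1024}\,8^{n-1}=\eta^2\,2^{\,n-15}.$$
This tends to infinity with $m$.

By Lemma 2(c), $H_{ij}(m)-mg_{ij}(m)\to0$, while $mr_m\ge1$. Lemma 1 therefore gives $D_{ii}/(mr_m)\to\infty$. The other two assertions follow from $(R_m)_{ii}=D_{ii}/(m\pi_iF)$ and the left inequality in (5). □
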